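# How far can quasiconvexity fail under general backorder costs?

Claude

*Autonomous unpublished manuscript*

**Abstract:** When each backordered unit incurs a fixed penalty π and a penalty p per unit time, the one-step loss function of an inventory model need not be quasiconvex. We determine the worst case of this failure for fixed leadtimes and positive cost rates. For every demand distribution with finite positive mean, the loss function is quasiconvex above κ times its minimum, and no local minimum exceeds that level. Under periodic review with leadtime L, κ = (L+1)(p+π)/((L+1)p+π). Under continuous review with compound Poisson demand, κ is an explicit Poisson expectation. Examples, in which the holding cost and the demand distribution are chosen, show that neither constant can be lowered. Consequently, an (s, S) policy is average-cost optimal whenever the optimal average cost is at least κ times the minimum loss. Under periodic review with L ≥ 1, this threshold is also best possible.

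**Keywords:** Inventory; Backorder costs; Quasiconvexity; (s, S) policies; Worst-case analysis

## 1. Introduction

A shortage often does two kinds of damage: one occurs as soon as a customer must wait, and the other grows with the wait. Chen and Zheng [2] model this by charging $\pi+pt$ for a unit backordered for time $t$, together with a linear holding cost $h$. Their object of study is the loss function $G(y)$, the expected holding and backorder cost attributable to inventory position $y$. Its shape matters because the standard proofs that $(s,S)$ policies are optimal require it to be quasiconvex; see Veinott [9], Zheng [10], and Feinberg and Liang [5].

Chen and Zheng show that $G$ is quasiconvex for all cost parameters exactly when a certain ratio of distribution functions is monotone. They verify this for several demand families and give an example where it fails. Two of their results hold for all demand distributions. Under periodic review, $G$ is quasiconvex if the leadtime is zero. Under continuous review with arrival rate $\lambda$, it is convex if $h+p\ge\lambda\pi$.

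Later work has enlarged the class of well-behaved models. Rosling [7] gives necessary and sufficient conditions for five cost models, with a log-concave distribution function as the typical sufficient condition. Huh et al. [6] treat more general shortage penalties, and Adrián et al. [1] allow random leadtimes. Sangüesa [8] studies the underlying stochastic orders. Chen and Feng [3] optimize $(s,S)$ policies without assuming quasiconvexity. To our knowledge, none of these papers bounds how badly quasiconvexity can fail when demand is unrestricted.

We find the exact bound. Write $G^*=\min G$, and call $G$ *quasiconvex above* $c$ if $\max\{G,c\}$ is quasiconvex. In that case $\{G\le c'\}$ is an interval for every $c'\ge c$. For $h,p,\pi>0$ and any demand distribution with finite positive mean, we show that $G$ is quasiconvex above $\kappa G^*$, where

$$\kappa=\frac{(L+1)(p+\pi)}{(L+1)p+\pi} \tag{1}$$

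under periodic review with leadtime $L$, and

$$\kappa=1+\frac{E(\lambda T-1-r-N)^+}{1+r},\qquad r=\frac{pT}{\pi}, \tag{2}$$

under continuous review with leadtime $T$. Here $N$ is Poisson with mean $\lambda T$. In addition, every locally optimal base-stock level costs at most $\kappa G^*$.

For each value of the parameters in (1) or (2), no smaller constant works for all holding costs and demand distributions. The two models differ markedly. As $p/\pi\to0$, a local minimum can be $L+1$ times the global one under periodic review. Under continuous review the corresponding factor grows only like $0.4\sqrt{\lambda T}$.

The bound also restores the main application of quasiconvexity. Whatever the shape of the demand distribution, an $(s,S)$ policy is average-cost optimal once the fixed ordering cost lifts the optimal cost to $\kappa G^*$. Under periodic review with $L\ge1$, we construct examples arbitrarily close to this threshold in which no $(s,S)$ policy is optimal.

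Sections 2 and 3 prove the bound and its sharpness for periodic and continuous review. Section 3 also replaces the condition $h+p\ge\lambda\pi$ by the exact condition for quasiconvexity under all demand distributions. Section 4 treats fixed ordering costs. Section 5 comments on special classes of demand.

## 2. Periodic review model

Throughout the paper, $h,p,\pi>0$, and $D,D_1,D_2,\dots$ are iid nonnegative demands with mean $\mu\in(0,\infty)$. No density is assumed. Let $D^k=D_1+\dots+D_k$, with $D^0=0$, and let $\Phi^k$ be its distribution function. A prime denotes a right derivative.

Put $n=L+1$ and

$$a_k(y)=E(y-D^k)^+,\qquad b_k(y)=E(D^k-y)^+=a_k(y)-y+k\mu .$$

The loss function of [2, Section 2] is

$$G=ha_n+V,\qquad V=pb_n+\pi(b_n-b_L).$$

The backorder cost $V$ is nonnegative and nonincreasing, and

$$G'(y)=-p+(h+p+\pi)\Phi^n(y)-\pi\Phi^L(y). \tag{3}$$

In this model and the next, $G$ is nonnegative and Lipschitz, and tends to infinity as $|y|\to\infty$. Our first lemma applies to both.

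**Lemma 1.** *Let $z$ minimize $G$ and let $\kappa\ge1$. Suppose $G(y)\le\kappa G(z)$ whenever $G'(y)(z-y)\ge0$. Then every local minimum or maximum of $G$ has value at most $\kappa G^*$, and $G$ is quasiconvex above $\kappa G^*$.*

**Proof.** On the open set $\{G>\kappa G^*\}$ we have $G'<0$ to the left of $z$ and $G'>0$ to its right. So this set contains no local extremum. If $y_1<y_2<y_3$ and $G(y_2)>\max\{G(y_1),G(y_3),\kappa G^*\}$, then a maximizer of $G$ over $[y_1,y_3]$ would be such an extremum. □

For the rest of this section $\kappa$ is given by (1). The next proof compares both $G(y)$ and $G(z)$ with one quantity: the amount by which mean demand falls when we condition on there being no shortage at $y$.

**Lemma 2.** *If $G'(y)(z-y)\ge0$, then $G(y)\le\kappa G(z)$.*

**Proof.** Let $F=\Phi^n(y)$. If $F=0$, then $G'\le-p$ on $(-\infty,y]$, so $z\le y$ and $G(y)\le G(z)$. Assume $F>0$ and define

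$$d=E(D_1\mid D^n\le y),\qquad h_0=\frac{p(1-F)+\pi(\Phi^L(y)-F)}{F}.$$

By symmetry $a_n(y)=F(y-nd)$, and by (3) $G'(y)=(h-h_0)F$. The loss function with holding cost $h_0$ is $G_0=h_0a_n+V=pG_1+\pi G_2$, where

$$G_1(x)=\frac{a_n(x)}{F}-x+n\mu,\qquad G_2(x)=\frac{\Phi^L(y)}{F}\,a_n(x)-a_L(x)+\mu .$$

We first bound these functions from above at $y$. Clearly $G_1(y)=n(\mu-d)$. Since $y-nd\ge0$ and $a_L(y)\ge y-L\mu$,

$$G_2(y)\le(y-nd)-(y-L\mu)+\mu=n(\mu-d).$$

We next bound them from below at $z$. From $a_n(z)\ge E[z-D^n;\,D^n\le y]=F(z-nd)$ we get $G_1(z)\ge n(\mu-d)$. Also,

$$\Phi^L(y)a_n(z)\ge E[\Phi^L(y-D)\,a_L(z-D)]\ge E[\Phi^L(y-D)(a_L(z)-D)]=F(a_L(z)-d),$$

so $G_2(z)\ge\mu-d$. Together these bounds give

$$G_0(y)\le n(p+\pi)(\mu-d)=\kappa(np+\pi)(\mu-d)\le\kappa G_0(z).$$

It remains to pass from $G_0$ to $G$.

*Case 1: $z>y$.* Then $h\ge h_0$. Use $G=G_0+(h-h_0)a_n$ and $0\le a_n(y)\le a_n(z)$.

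*Case 2: $z<y$.* Then $h\le h_0$. Use $G=(h/h_0)G_0+(1-h/h_0)V$ and $0\le V(y)\le V(z)$. □

**Theorem 1.** *In the periodic review model, let $\kappa$ be given by (1).*

*(a) $G$ is quasiconvex above $\kappa G^*$, and every local extremum has value at most $\kappa G^*$.*

*(b) Fix $L\ge1$, $p$, $\pi$ and $\kappa_0\in[1,\kappa)$. For some $h$ and some demand distribution, $G$ has a local minimum greater than $\kappa_0G^*$ and is not quasiconvex above $\kappa_0G^*$.*

**Proof.** Part (a) follows from Lemmas 1 and 2.

For (b), put $\beta=np+\pi$, so that $n(p+\pi)=\kappa\beta$ and $L\pi=(\kappa-1)\beta$. Choose $\delta\in(0,\frac14)$ with $(1+\delta)^2\kappa_0<\kappa$. In particular, $1+\delta-\kappa<-\delta$. Let $X$ be exponential with mean one. For small $\epsilon>0$ take

$$h=(1+\delta)\beta\epsilon,\qquad
D=\begin{cases}1&\text{with probability }1-\epsilon-\epsilon^2,\\ 2+\delta&\text{with probability }\epsilon,\\ 1+X&\text{with probability }\epsilon^2.\end{cases} \tag{4}$$

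(The last component is needed only in Section 4.) Outside an event of probability $O(\epsilon^2)$, $D^n$ equals $n$ or $n+1+\delta$, and $D^L$ equals $L$ or $n+\delta$. By (3), $G'\le-p$ below $n$. Furthermore, uniformly in $y$,

$$G'(y)=O(\epsilon^2)+\beta\epsilon\times\begin{cases}\delta,& n\le y<n+\delta,\\ 1+\delta-\kappa,& n+\delta\le y<n+1+\delta,\\ 1+\delta,& y\ge n+1+\delta.\end{cases} \tag{5}$$

For small $\epsilon$, therefore, $G$ has exactly two local minima, at $n$ and at $y^*=n+1+\delta$, and a local maximum at $n+\delta$.

We have $a_n(n)=0$, $b_n(n)=n(1+\delta)\epsilon+O(\epsilon^2)$ and $b_L(n)=L\delta\epsilon+O(\epsilon^2)$. These values give $G(n)$, and integrating (5) gives $G(y^*)$:

$$G(n)=(\kappa+\delta)\beta\epsilon+O(\epsilon^2),\qquad G(y^*)=(1+\delta)^2\beta\epsilon+O(\epsilon^2).$$

Thus $G(n+\delta)>G(n)>\kappa_0G(y^*)$ for small $\epsilon$, which proves both claims. □

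**Note.** For $L=0$ we have $\kappa=1$, which recovers the quasiconvexity in [2, Corollary 1]. In general $\kappa\le\min\{L+1,\,1+\pi/p\}$. The first bound is approached as $p/\pi\to0$, and the second as $L\to\infty$.

## 3. Continuous review model

Customers now arrive in a Poisson stream of rate $\lambda$, with demand sizes $D_1,D_2,\dots$, and the leadtime is $T>0$. Put

$$m=\lambda T,\qquad v=hT/\pi,\qquad r=pT/\pi .$$

Let $N$ be Poisson with mean $m$, independent of the demand sizes, and let $f_j=P(N=j)$. We repeatedly use $jf_j=mf_{j-1}$. The leadtime demand is $Y=D^N$, with distribution function $\Psi$. Define

$$a(y)=E(y-Y)^+,\qquad b(y)=E(Y-y)^+,$$
$$B(y)=Eb(y-D)-b(y),\qquad q(y)=P(Y\le y<Y+D).$$

Up to a positive factor, which affects none of our conclusions, the loss function of [2, Section 3] is

$$G=va+V,\qquad V=rb+mB .$$

Since $mq(y)=E[(m-N)\Phi^N(y)]$, its derivative can be written in two ways:

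$$G'(y)=v\Psi(y)-r(1-\Psi(y))-mq(y), \tag{6}$$

$$G'(y)=-r+E[(N-\sigma)\Phi^N(y)],\qquad \sigma=m-v-r. \tag{7}$$

As $G'=-r$ on the negative axis, all minimizers are nonnegative.

Let $N_u$ be a unit-rate Poisson process and put $A(u)=E(u-1-r-N_u)^+$. Because $u-N_u$ is a martingale, $A$ is nondecreasing. In this section $\kappa=1+A(m)/(1+r)$, as in (2).

The two sides of the minimizer need different arguments. We start on the right.

**Lemma 3.** *If $0\le z\le y$ and $G'(y)\le0$, then $G(y)\le\kappa G(z)$.*

**Proof.** Define $g_j=rP(N>j)+mf_j$ and $\bar g_j=\max_{k\ge j}g_k$ for $j\ge0$. Then $\sum_jg_j=m(1+r)$, and $g_j-g_{j-1}=(m-r-j)f_j$ for $j\ge1$. So $(g_j)$ is unimodal and $\bar g_j/g_j$ is nonincreasing. Moreover,

$$\sum_j(\bar g_j-g_j)=\sum_{k\ge1}k(g_k-g_{k-1})^+=E[N(m-r-N)^+]=mA(m). \tag{8}$$

Hence $\sum_j\bar g_j=\kappa\sum_jg_j$.

For $t\ge0$, let $J(t)=\max\{j:D^j\le t\}$. Then $1-\Psi(t)=P(N>J(t))$ and $q(t)=P(N=J(t))$, so $-V'(t)=Eg_{J(t)}$. Put

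$$\ell_j=\int_z^\infty P(J(t)=j)\,dt=E\min\{D,(D^j+D-z)^+\}.$$

This sequence is nondecreasing, and $V(z)=\sum_jg_j\ell_j$. Since $g_{J(\max\{t,y\})}\le\bar g_{J(t)}$,

$$V(y)-(y-z)V'(y)=\int_z^\infty Eg_{J(\max\{t,y\})}\,dt\le\sum_j\bar g_j\ell_j\le\kappa V(z).$$

The last step is Chebyshev's sum inequality, with weights $g_j$, for the oppositely ordered sequences $\bar g_j/g_j$ and $\ell_j$.

Finally, $a(y)\le a(z)+(y-z)\Psi(y)$, and $G'(y)\le0$ means $v\Psi(y)\le-V'(y)$. Therefore $G(y)\le va(z)+\kappa V(z)\le\kappa G(z)$. □

For the left side, we show that once $G$ has stopped decreasing at $y$, it can fall afterwards only at a limited rate. We then show that $G(z)$ is at least a matching multiple of $z-y$. Fix $y\ge0$, so that $e^{-m}\le\Psi(y)<1$ and $q(y)>0$. Define

$$\eta=-\log\Psi(y),\qquad \gamma=1-\eta/m,\qquad \xi=mq(y)/\Psi(y).$$

We use a result of Esary, Marshall and Proschan [4, Section 4]: for iid nonnegative summands, $[\Phi^k(y)]^{1/k}$ is nonincreasing in $k\ge1$.

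**Lemma 4.** *If $\varphi$ is nonincreasing and $E|\varphi(N)|<\infty$, then $E[\varphi(N)\Phi^N(y)]\ge E[\varphi(N)\gamma^N]$. In particular, $\xi\ge\eta$.*

**Proof.** Let $e_k=\Phi^k(y)-\gamma^k$. Then $e_0=0$ and $Ee_N=\Psi(y)-e^{-\eta}=0$. If no $e_k$ is negative, all of them vanish. Otherwise let $j$ be the first index with $e_j<0$. The quoted result gives $e_k<0$ for all $k\ge j$. Hence $(\varphi(k)-\varphi(j))e_k\ge0$ for every $k$, and taking expectations proves the inequality. With $\varphi(k)=m-k$ it reads $mq(y)\ge\eta\Psi(y)$. □

**Lemma 5.** *For $z\ge y$, we have $\xi a(z)+mB(z)\ge(1-e^{-\xi})(z-y)$.*

**Proof.** Mark the customers in the leadtime independently, a customer of size $x$ with probability $\omega(x)=1-\Psi(y-x)/\Psi(y)$. The marked and unmarked customers form independent Poisson processes. The number $Z$ of marked customers is Poisson with mean $mE\omega(D)=\xi$, and their mean size is $d=mE[D\omega(D)]/\xi$. The total unmarked demand has mean

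$$\frac{mE[D\,\Psi(y-D)]}{\Psi(y)}=E(Y\mid Y\le y)\le y .$$

Consequently $E(Y\mid Z)\le y+Zd$.

The function $x\mapsto b(z-x)-b(z)$ is nonnegative and convex for $x\ge0$. By Jensen's inequality,

$$mB(z)\ge mE[\omega(D)(b(z-D)-b(z))]\ge\xi\,(b(z-d)-b(z)).$$

A second application of Jensen's inequality, conditional on $Z$, gives

$$a(z)+b(z-d)-b(z)=E\max\{z-Y,d\}\ge E\max\{z-y-Zd,\,d\}.$$

The last maximum is at least the average of its two arguments with weights $1/(Z+1)$ and $Z/(Z+1)$. That average is $(z-y)/(Z+1)$. The lemma follows from $E[1/(Z+1)]=(1-e^{-\xi})/\xi$. □

**Lemma 6.** *If $z\ge y$ and $G'(y)\ge0$, then $G(y)\le\kappa G(z)$.*

**Proof.** The hypothesis forces $y\ge0$. By (6) and Lemma 4,

$$v\ge\xi+r\,\frac{1-\Psi(y)}{\Psi(y)}\ge\eta .$$

Using Lemma 5, $\xi\ge\eta$ and $a(z)\ge\Psi(y)(z-y)$, we obtain

$$G(z)\ge va(z)+mB(z)\ge(1+r)(1-e^{-\eta})(z-y). \tag{9}$$

Now put $\theta=m-\eta=m\gamma$ and $\varphi(k)=(\theta-r-k)^+$. Note that $\sigma-k\le\varphi(k)$. For $t\ge y$, (7) and Lemma 4 give

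$$-G'(t)\le G'(y)-G'(t)=E[(\sigma-N)(\Phi^N(t)-\Phi^N(y))]\le E[\varphi(N)(1-\Phi^N(y))]\le E[\varphi(N)(1-\gamma^N)].$$

The last expectation equals

$$e^{-m}\sum_k\varphi(k)\frac{m^k-\theta^k}{k!}=\int_\theta^me^{u-m}E\varphi(N_u+1)\,du .$$

For $\theta\le u\le m$ we have $E\varphi(N_u+1)\le A(u)\le A(m)$. Thus $-G'(t)\le(1-e^{-\eta})A(m)$. Integrating over $[y,z]$ and using (9),

$$G(y)-G(z)\le A(m)(1-e^{-\eta})(z-y)\le\frac{A(m)}{1+r}\,G(z).\qquad\square$$

**Theorem 2.** *In the continuous review model, let $\kappa$ be given by (2).*

*(a) $G$ is quasiconvex above $\kappa G^*$, and every local extremum has value at most $\kappa G^*$.*

*(b) Fix $\lambda,T,p,\pi$ with $\kappa>1$, and let $\kappa_0\in[1,\kappa)$. For some $h$ and some two-point demand distribution, $G$ has a local minimum greater than $\kappa_0G^*$ and is not quasiconvex above $\kappa_0G^*$.*

**Proof.** Part (a) follows from Lemmas 1, 3 and 6.

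For (b), choose $\kappa_1\in(\kappa_0,\kappa)$. For small $\epsilon>0$, let $D$ equal $M=\lceil\epsilon^{-2}\rceil$ with probability $\epsilon$, and 1 otherwise. Choose $h$ so that $v=\epsilon m(1+r)\kappa_1$. Put $k=\lfloor m-r\rfloor\ge1$ and $y=M+k-1$.

By (7), $G'(y)=v-E[N-\sigma;\,Y>y]$. Outcomes with no demand of size $M$, or with at least two, contribute $O(\epsilon^2)$ to this expectation. With exactly one such demand, $Y>y$ means $N>k$. Hence

$$G'(y)=v-\epsilon E[N(N-m+r);\,N>k]+O(\epsilon^2).$$

Since $E[N(N-m+r)]=m(1+r)$, (8) shows that the expectation here is $m(1+r)+mA(m)=m(1+r)\kappa$. So $G'(y)<0$ for small $\epsilon$.

Let $y_1$ minimize $G$ over $[y,\infty)$. Then $y_1>y$, it is a local minimizer, and $G(y_1)\ge va(y_1)\ge v(M-m\mu)$. On the other hand, $G(0)=m(1+r)\mu$ and $\mu=\epsilon M(1+O(\epsilon))$. Therefore $G(y_1)/G(0)\ge\kappa_1-O(\epsilon)$. For small $\epsilon$ we get $G(y)>G(y_1)>\kappa_0G(0)$, which proves both claims. □

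**Note.** By the central limit theorem, $(1+r)(\kappa-1)/\sqrt m\to0.3989\ldots$ as $m\to\infty$ with $r$ fixed. The inequality $(x-c)^+\le x^2/(4c)$, for $c>0$, gives

$$\kappa\le1+\frac{m}{4(1+r)^2}\le1+\frac{\lambda\pi}{16p}$$

for every leadtime. Table 1 shows that the worst case is often mild.

*Table 1. Continuous review: values of $\kappa$*

| $pT/\pi$ | $\lambda T=2$ | $\lambda T=5$ | $\lambda T=10$ | $\lambda T=20$ |
|---|---|---|---|---|
| 0 (limit) | 1.135 | 1.437 | 1.793 | 2.306 |
| 1 | 1 | 1.086 | 1.230 | 1.463 |
| 3 | 1 | 1.002 | 1.027 | 1.102 |

If $h$ is also fixed, we can say exactly when quasiconvexity holds without any condition on demand. The sufficiency part is elementary and may have been noticed before.

**Theorem 3.** *In the continuous review model, $G$ is quasiconvex for every demand distribution if and only if $h+p\ge\pi(\lambda-1/T)$.*

**Proof.** The condition says that $\sigma\le1$. If it holds, then in (7) every term with $N\ge1$ is nondecreasing in $y$, and the term with $N=0$ is constant for $y\ge0$. So $G$ decreases on $(-\infty,0]$ and is convex on $[0,\infty)$.

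Suppose $\sigma>1$. Let $D$ equal an integer $M$ with probability $\epsilon$, and 1 otherwise. Put $H(\epsilon)=-r+E[(N-\sigma)(1-\epsilon)^N]$. As $M\to\infty$,

$$G'(M-1)\to H(\epsilon),\qquad G'(M)\to H(\epsilon)-(\sigma-1)f_1\epsilon .$$

We have $H(0)=v>0>H(1)$. For $\epsilon$ slightly below the smallest positive zero of $H$, the first limit is positive and the second is negative. So $G$ is not quasiconvex for large $M$. □

## 4. Fixed ordering costs

Suppose each order costs $K\ge0$. The decision epochs are periods or customer arrivals, and $G$ is the expected loss per epoch. At epoch $t$ the inventory position is raised from $x_t$ to $y_t\ge x_t$, at cost $K1(y_t>x_t)+G(y_t)$. Then $x_{t+1}=y_t-D_t$.

Let $C^*$ be the infimum, over all nonanticipating policies, of the long-run average expected cost per epoch. An $(s,S)$ policy, with $s\le S$, orders up to $S$ whenever $x_t<s$.

We use a parametric argument in the spirit of Zheng [10] and of Chen and Feng [3], who extend the optimality of $(s,S)$ policies to certain non-quasiconvex loss functions. What is new here is the threshold $\kappa G^*$ and its sharpness. For $c\ge G^*$, define

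$$w_c(x)=\sum_{k\ge0}E\,(c-G(x-D^k))^+,\qquad W(c)=\sup_xw_c(x).$$

**Lemma 7.** *$W$ is finite and continuous, and the supremum is attained in $\{G\le c\}$. If $W(c)\le K$, then $C^*\ge c$.*

**Proof.** The set $\{G\le c\}$ is compact. The expected number of visits of the walk $x-D^k$ to an interval of length $\ell$ is at most $\sum_k\Phi^k(\ell)<\infty$. Hence $W$ is finite and locally Lipschitz. The series for $w_c$ converges uniformly on bounded sets, so $w_c$ is continuous. Conditioning on the first entrance into $\{G\le c\}$ shows that $w_c$ nowhere exceeds its maximum over that set.

If $W(c)\le K$, then $K1(y_t>x_t)\ge w_c(y_t)-w_c(x_t)$. Also $w_c(y)=(c-G(y))^++Ew_c(y-D)$. So the expected cost at epoch $t$ is at least $c+Ew_c(x_{t+1})-Ew_c(x_t)$. Summing over $t$ gives $C^*\ge c$, because $w_c$ is bounded. □

Consider a policy whose cycles start at $S$ and last $\tau$ epochs, with $E\tau<\infty$. By the renewal reward theorem, its average cost is

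$$c+\frac{K-U}{E\tau},\qquad\text{where } U=E\sum_{k<\tau}\bigl(c-G(S-D^k)\bigr)\le w_c(S). \tag{10}$$

**Theorem 4.** *Let $\kappa$ be given by (1) or (2), according to the model.*

*(a) In either model, some $(s,S)$ policy has average cost at most $\max\{C^*,\kappa G^*\}$. Hence an $(s,S)$ policy is optimal whenever $C^*\ge\kappa G^*$, and in particular whenever $K\ge W(\kappa G^*)$.*

*(b) In the periodic review model, fix $L\ge1$, $p$, $\pi$ and $\kappa_0\in[1,\kappa)$. There are $h$, $K$ and a demand distribution for which $C^*>\kappa_0G^*$ and no $(s,S)$ policy is optimal.*

**Proof.** (a) Let $c=\max\{C^*,\kappa G^*\}$. Then $W(c)\ge K$, since otherwise Lemma 7, applied at a slightly larger level, would give $C^*>c$. By Theorem 1 or 2, $\{G\le c\}$ is an interval $[s,\bar s]$. Choose $S$ in it with $w_c(S)=W(c)$. For this $(s,S)$ policy $U=w_c(S)\ge K$, so by (10) its cost is at most $c$. The final claim follows from Lemma 7.

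(b) Use example (4) with $\epsilon$ small. By (5) and $1+\delta-\kappa<-\delta$, we have $G(n+2\delta)<G(n)$. For $c$ slightly above $G(n)$, therefore,

$$\{G\le c\}=[s_0,s_1]\cup[s_2,s_3],\qquad s_0<n<s_1<s_2<n+2\delta .$$

Both $s_0$ and $s_1$ tend to $n$ as $c\downarrow G(n)$. Let $G^\circ=\min\{G(y):y\le n+1+\delta/2\}$, so that $G^*<G^\circ\le G(n)$. Fix $c$ so close to $G(n)$ that

$$s_2-s_0<1,\qquad s_1<n+\delta/2,\qquad c-G(n)<G^\circ-G^* .$$

Set $K=W(c)$.

We first show that $C^*=c$. Let $S^\circ\in\{G\le c\}$ maximize $w_c$. Order up to $S^\circ$ whenever the position $x<S^\circ$ has $G(x)>c$. Each cycle then ends at a point below $s_2$. Since $D\ge1$, all later points of the walk $S^\circ-D^k$ lie below $s_0$. Hence $U=w_c(S^\circ)=K$, and this policy costs $c$. By Lemma 7, $C^*=c>\kappa_0G^*$.

Now take any $(s,S)$ policy. By (10), it suffices to show that $U<K$.

*Case 1: $S\le s_1+1$.* Then $S-D^1\le s_1$ and $S-D^2<s_0$, so

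$$U\le w_c(S)\le(c-G^\circ)+(c-G(n))<c-G^*\le w_c(y^*)\le K .$$

*Case 2: $S>s_1+1$.* Because of the exponential component in (4), $S-D_1$ falls in each of $(s_0,s_1)$ and $(s_1,s_2)$ with positive probability. If $s\ge s_1$, then on the first event $U$ omits a positive term of $w_c(S)$. If $s<s_1$, then on the second event $U$ includes a negative term. Either way $U<w_c(S)\le K$. □

**Note.** Part (a) gives a test that requires no dynamic programming: if the best $(s,S)$ policy costs more than $\kappa G^*$, it is optimal among all policies. We do not claim an analogue of (b) for continuous review. There $\kappa$ is sharp for the shape of $G$, but a lower threshold might suffice for the optimality of $(s,S)$ policies.

## 5. Special classes of demand

If demand is integer valued, $G$ is linear between integers. So parts (a) of Theorems 1 and 2 also hold for its restriction to the integers, and the constants remain sharp. The example in Theorem 2 is already integer valued. In Theorem 1, move the mass of the exponential component to 1, take $\delta$ rational, and change the unit of demand.

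Requiring a density does not lower the constants in these two theorems either. Adding an independent exponential variable of small mean to $D$ changes $G$ uniformly little, so the strict inequalities between values of $G$ in both examples persist.

Chen and Zheng [2, Section 4] ask whether a unimodal density ensures quasiconvexity. Under periodic review it does not, for any $L\ge1$. Take the density equal to $\frac12$ on $[0,1]$ and to $1/(2\delta)$ on $(1,1+\delta]$, with $\delta<1/L$. Between $L$ and $L+L\delta$, $\Phi^L$ rises by at least $2^{-L}$, while $\Phi^{L+1}$ rises by at most $L\delta$. Since $\Phi^{L+1}(L)$ stays bounded away from zero, the ratio $\Phi^{L+1}/\Phi^L$ is lower at the second point when $\delta$ is small. By [2, Lemma 1], $G$ is then not quasiconvex for some cost parameters. We do not know the best constants in Theorems 1 and 2 for unimodal demand.
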